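# A DIRECT PROOF THAT SLANT DIFFERENTIABILITY AND LIPSCHITZ CONTINUITY AT A POINT ARE EQUIVALENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nashed, and Qi showed that a mapping between Banach spaces is slantly differentiable at a point exactly when it is Lipschitz continuous there. Their proof obtains its main step from the Hahn–Banach theorem. We give a short proof, valid in all normed spaces, that uses only Zorn's lemma and the connectedness of the real line. It adapts the classical maximal subspace argument of convex geometry and defines the slanting function directly, without extending or constructing a linear functional. We also record a brief proof of local superlinear convergence of the associated Newton-type method in Banach spaces, for slanting functions with uniformly bounded inverses.

**Key words.** slant differentiability, Lipschitz continuity at a point, maximal subspace, Newton-type methods, superlinear convergence

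**AMS subject classifications.** 65J15, 49J52, 46A22

## 1. Introduction.

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be open, and consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:D\to Y$ need not be differentiable. A Newton-type method for (1.1) requires a substitute for the derivative of $F$. Chen, Nashed, and Qi [1] proposed slanting functions for this purpose. They proved that $F$ has a slanting function at a point precisely when it is Lipschitz continuous at that point [1, Theorem 2.6]. They also proved that a slanting function at a solution, with uniformly bounded inverses, yields local superlinear convergence [1, Theorem 3.4]. A closely related approximation condition goes back to Kummer [6]; see also the Newton functions of Klatte and Kummer [5, section 6.4].

The substance of the characterization is the construction, for each small increment $h\neq0$, of a linear operator of controlled norm that sends $h$ to $F(x+h)-F(x)$. The constructions known to us, in [1] and [5], rest on the Hahn–Banach theorem. With the usual proof of that theorem written out, the argument of [1] has four stages. A dominated functional is extended by one dimension, Zorn's lemma is applied to partial extensions, a norming functional for $h$ is deduced, and a rank-one operator is formed and estimated.

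In this paper we choose the kernel of the operator instead. Take a maximal subspace $N$ that misses the open ball with center $h$ and radius $\|h\|$. Connectedness forces every line parallel to $h$ to meet $N$. The operator is therefore determined by sending $N$ to $0$ and $h$ to $F(x+h)-F(x)$, and its norm bound restates the fact that $N$ misses the ball. The extension step and its compatibility inequalities disappear, as does the passage through the dual space.

The ingredients are classical. A maximal subspace missing an open convex set, combined with a connectedness argument, is the basis of the direct proof of Mazur's geometric form of the Hahn–Banach theorem; see [8, Chapter II], [9, Chapter II], and the expositions [3, 4]. The idea of making the remainder vanish by means of a rank-one operator is taken from [1]. Our contribution is only to merge the two, choosing the ball and the lines so that one short argument proves the whole theorem. The simplification concerns the complete proof: if the Hahn–Banach theorem is counted as free, the proof in [1] is at least as short as ours.

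Section 2 contains the proof. Section 3 treats the convergence theorem. In section 4 we apply the characterization to a norm and show that the one nontrivial step of section 2 is, up to a constant, a consequence of the theorem itself.

We write $L(X,Y)$ for the space of bounded linear operators from $X$ to $Y$, and $Rh$ for the real span of $h$. Scalars are real; the complex case is covered in Remark (1) of section 2.

## 2. Existence of slanting functions.

In this section $X$ and $Y$ are arbitrary normed spaces, $D\subset X$ is open, $x\in D$, and $F:D\to Y$ is any mapping. The two definitions are those of [1].

DEFINITION 2.1. *A mapping $f^o:D\to L(X,Y)$ is a* slanting function *for $F$ at $x$ if $\|f^o(\cdot)\|$ is bounded near $x$ and*

$$F(x+h)-F(x)=f^o(x+h)h+o(\|h\|)\qquad\text{as } h\to0. \tag{2.1}$$

*When such a mapping exists, $F$ is* slantly differentiable *at $x$.*

DEFINITION 2.2. *$F$ is* Lipschitz continuous *at $x$ if $F(x+h)-F(x)=O(\|h\|)$ as $h\to0$.*

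THEOREM 2.3 (see [1, Theorem 2.6]). *Slant differentiability of $F$ at $x$ is equivalent to Lipschitz continuity of $F$ at $x$.*

*Proof.* If $f^o$ is a slanting function, the right-hand side of (2.1) is $O(\|h\|)$.

Conversely, let $F$ be Lipschitz continuous at $x$, and fix $h\ne0$ with $x+h\in D$. Let $B$ be the open ball with center $h$ and radius $\|h\|$. The linear subspaces that miss $B$ include $\{0\}$ and are closed under unions of chains, so by Zorn's lemma there is a maximal one, $N$. The set $U=B+N$ is open and convex, and $0\notin U$. If $w\notin N$, then $N+Rw$ meets $B$ by maximality, so some nonzero multiple of $w$ lies in $U$.

Every line $z+Rh$ meets $N$. Otherwise $R$ would be covered by the two open sets

$$I_\pm=\{t\in R:\ s(z+th)\in U\ \text{ for some } s \text{ with } \pm s>0\}.$$

They are disjoint, because $U$ is convex and omits $0$. Both are nonempty, because $t^{-1}(z+th)=h+z/t\in B$ whenever $|t|$ is large. This contradicts the connectedness of $R$. Since $h\notin N$, and since $-n/t\notin B$ for $n\in N$ and $t\neq0$, we obtain

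$$X=N\oplus Rh,\qquad \|n+th\|\ge|t|\,\|h\|\quad(n\in N,\ t\in R). \tag{2.2}$$

Choose such an $N$ for each $h$, put $f^o(x)=0$, and define

$$f^o(x+h)(n+th):=t\,\bigl(F(x+h)-F(x)\bigr). \tag{2.3}$$

By (2.2), this is a linear operator on $X$ of norm at most $\|F(x+h)-F(x)\|/\|h\|$, which is bounded for small $h$. Taking $n=0$ and $t=1$ gives (2.1) with zero remainder. ∎

The mean value theorem [1, Corollary 2.7] follows at once.

COROLLARY 2.4. *If $F$ is slantly differentiable at $x$, then it has a slanting function $f^o$ at $x$ such that, whenever $h\ne0$ and $x+h\in D$,*

$$F(x+h)-F(x)=f^o(x+h)h,\qquad \|f^o(x+h)\|=\frac{\|F(x+h)-F(x)\|}{\|h\|}.$$

*Proof.* Use (2.3). The first identity and the upper bound for the norm were proved above. The first identity gives the lower bound. ∎

*Remarks.*

(1) If $X$ and $Y$ are complex, construct $N$ over the reals and replace it by $N\cap iN$. This complex subspace has real codimension at most two and does not contain $h$, so it is a complement of the complex span of $h$. It still misses $B$. Hence (2.2) holds with complex $t$, and (2.3) defines a complex linear slanting function with the same bound.

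(2) In finite dimensions, $N$ may be any subspace of largest dimension that misses $B$. In a Hilbert space, $N=h^\perp$. Zorn's lemma is not needed in either case.

## 3. Local convergence of Newton-type methods.

For completeness we include the convergence theorem of [1]. The argument is a condensed form of the standard one [1, 6], [2, Chapter 14], and we claim no novelty for it.

THEOREM 3.1 (see [1, Theorem 3.4]). *Let $X$ and $Y$ be Banach spaces, let $x^*\in D$ solve* (1.1), *and let $f^o$ be a slanting function for $F$ at $x^*$. Assume that, for $x$ near $x^*$, the operator $f^o(x)$ is invertible with $\|f^o(x)^{-1}\|\le M$. Let $A(x)\in L(X,Y)$ satisfy $\|A(x)-f^o(x)\|\to0$ as $x\to x^*$. Then, for every $x_0$ close enough to $x^*$, the iteration*

$$x_{k+1}=x_k-A(x_k)^{-1}F(x_k), \tag{3.1}$$

*stopped if it reaches $x^*$, is well defined and converges superlinearly to $x^*$.*

*Proof.* Let $x=x^*+h$ with $0\neq h\to0$. Write $A(x)=f^o(x)(I-E)$, where $\|E\|\le M\|A(x)-f^o(x)\|\to0$. For small $h$, the series $\sum_{j\ge0}E^j=I+o(1)$ inverts $I-E$, so $A(x)$ is invertible. By (2.1), $f^o(x)^{-1}F(x)=h+o(\|h\|)$. Therefore

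$$x-A(x)^{-1}F(x)-x^*=h-\bigl(I+o(1)\bigr)\bigl(h+o(\|h\|)\bigr)=o(\|h\|). \tag{3.2}$$

On a small ball about $x^*$, each step is thus defined and at least halves the error. The iterates stay in the ball and converge to $x^*$, and (3.2) gives $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. ∎

## 4. An application to the norm.

The norm of $X$ is Lipschitz continuous at $0$, so it has a slanting function there. This special case of Theorem 2.3 already returns (2.2), up to a constant and with no further use of the axiom of choice.

PROPOSITION 4.1. *Let $X$ be a real normed space whose norm has a slanting function $f^o$ at $0$. Then there is $\gamma>0$ such that, for each $h\neq0$, some closed subspace $N$ satisfies*

$$X=N\oplus Rh,\qquad \|n+th\|\ge\gamma|t|\,\|h\|\quad(n\in N,\ t\in R).$$

*Proof.* By Definition 2.1 there are $\delta,C>0$ with $\|f^o(u)\|\le C$ and $f^o(u)u\ge\|u\|/2$ whenever $\|u\|=\delta$. The bounded functional $g=f^o(\delta h/\|h\|)$ satisfies $g(h)\ge\|h\|/2$. Its kernel $N$ is therefore a closed complement of $Rh$, and

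$$C\|n+th\|\ge|g(n+th)|\ge|t|\,\|h\|/2.$$

Take $\gamma=1/(2C)$. ∎

In particular, Theorem 2.3 provides a nonzero bounded linear functional on every nonzero Banach space. Luxemburg and Väth [7] proved, without the axiom of choice, that this statement implies the Hahn–Banach extension theorem. Thus any proof of Theorem 2.3 for all Banach spaces needs a principle at least as strong as that theorem. In section 2 this role is played by Zorn's lemma.
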